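# Sharp Limits for the Exact and Approximate Hankel-Norm Approximation of Descriptor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Hankel-norm approximation (GHNA) of Benner and Werner reduces a stable descriptor system whose proper Hankel singular values satisfy $\varsigma_r>\varsigma_{r+1}>0$ to $r$ dynamic states. In this paper, its worst-case loss against the best $\mathcal H_\infty$ approximation with $r$ dynamic states is determined exactly. The factor is $8r+3$. It drops to $4r+1$ if the feed-through term is optimized, and to $2r+1$ if the output matrix is optimized as well. One family of scalar systems approaches all three constants.

The approximate GHNA starts from a balanced truncation whose discarded singular values have sum $\tau$. The coefficient $2$ in its Hankel error bound $\varsigma_{r+1}+2\tau$ is shown to be best possible for every $r\ge1$, even as $\tau/\varsigma_{r+1}\to0$. Moreover, no deterministic method that sees only the truncation and the Hankel singular values can guarantee a coefficient below a number $\kappa_r\ge1$, which tends to $2$ as $r\to\infty$.

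## 1 Introduction

Linear models with algebraic constraints are commonly written as descriptor systems
$$E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),$$
with real matrices. All such systems are assumed here to be c-stable: the pencil $\lambda E-A$ is regular and its finite eigenvalues have negative real parts. The transfer function splits as $G=G_{sp}+P$ into a strictly proper and a polynomial part. We write $n$ for the McMillan degree of $G_{sp}$ and $\varsigma_1\ge\dots\ge\varsigma_n>0$ for its Hankel singular values.

Building on Adamjan, Arov, and Krein [1] and on Glover [3], Benner and Werner [2] developed the GHNA. It keeps $P$, reduces $G_{sp}$ to degree $r$, and satisfies
$$\|G-\hat G\|_H=\varsigma_{r+1},\qquad \|G-\hat G\|_\infty\le2\sum_{j>r}\varsigma_j. \tag{1}$$
For numerical reasons, they recommend an approximate version $\hat G_{app}$, in which $G_{sp}$ is first replaced by its balanced truncation of order $n_b>r$. For this version they prove
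$$\|G-\hat G_{app}\|_H\le\varsigma_{r+1}+2\tau,\qquad \tau=\sum_{j>n_b}\varsigma_j. \tag{2}$$
In their experiments, the $\mathcal H_\infty$ error is close to the lower bound $\varsigma_{r+1}$. This raises the question of how much a different reduced-order model could gain in either norm.

The closest earlier results concern tail sums. Glover [3] showed that a suitable feed-through term halves the bound in (1), which gives a loss of at most $n-r$ against the best model. The $\mathcal H_\infty$ bound for balanced truncation is attained under a sign condition; see Opmeer and Reis [6] and Reiter, Damm, Embree, and Gugercin [8]. However, attaining a tail sum does not show that a better model exists, and equality in the $\mathcal H_\infty$-norm does not imply equality in the smaller Hankel semi-norm. Megretski [4] obtained a suboptimality factor linear in $r$ for a different, optimization-based method. Yu and Townsend [10] give upper bounds for another two-stage Hankel-norm method. We know of no earlier determination of the worst-case loss of Glover's approximation, and of no lower bound matching (2).

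This paper makes two contributions.

1. The worst-case $\mathcal H_\infty$ loss of the GHNA is found exactly, both for the method itself and after two convex post-processing steps (Theorem 1). The influence of $n$ and of a singular value gap is treated in Theorem 2.
2. For $r\ge1$, the coefficient in (2) is shown to be sharp. Uniformly in $r$, it cannot be lowered by any other deterministic treatment of the balanced truncation, even one that knows the discarded singular values (Theorem 3).

Section 2 collects the required facts. The exact method is studied in Section 3 and the approximate one in Section 4. Section 5 displays a small example, and Section 6 concludes.

## 2 Mathematical Basics

All polynomials and rational functions are real. A rational matrix function is *stable* (*anti-stable*) if it is proper and its poles lie in the open left (right) half-plane. Constants are both. A polynomial is *Hurwitz* if its zeros lie in the open left half-plane.

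We write $T^\sim(s)=T(-s)^T$, $\deg T$ for the McMillan degree, $[T]_{st}$ for the strictly proper stable part, and $\|T\|_\infty$ for the supremum of the spectral norm on the imaginary axis. A scalar function is *all-pass* if it has modulus one there. Its *index* is the number of its poles in the left half-plane minus the number in the right half-plane. By convention, $\varsigma_0=\infty$.

The following results are used for a stable $T$. Facts (F1)–(F3) can be found in [3], and (F4) in [1] and [7, Chapter 4].

**(F1)** $\|T\|_H=\varsigma_1(T)=\inf\|T-F\|_\infty$, where $F$ ranges over the anti-stable functions. Also, $\|T-R\|_H\ge\varsigma_{k+1}(T)$ for every stable $R$ with $\deg R\le k$.

**(F2)** If $\deg T\le d$, then $\|T-T(\infty)\|_\infty\le2d\|T\|_H$, and some constant $D_0$ satisfies $\|T-D_0\|_\infty\le d\|T\|_H$.

**(F3)** If $\varsigma_r(T)>\varsigma_{r+1}(T)>0$, Glover's transformation followed by an additive decomposition gives a stable $T_h$ of degree $r$ and a strictly proper anti-stable $F$ of degree at most $\deg T-r-1$, such that
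$$\|T-T_h-F\|_\infty\le\varsigma_{r+1}(T).$$

**(F4)** Let $T$ be scalar. Then $\varsigma_{j+1}(T)=\min\|T-Y\|_\infty$, taken over the proper $Y$ with at most $j$ poles in the left half-plane and none on the axis. The minimizer is unique. If $\varsigma_j>\varsigma_{j+1}>0$ and $\varsigma_{j+1}$ has multiplicity $\mu$, the optimal error is $\varsigma_{j+1}$ times an all-pass function of index $2j+\mu$.

The GHNA is $\hat G=G_h+P$, where $G_h$ comes from (F3) applied to $G_{sp}$. As in [2], the constant term is assigned to $G_h$.

Polynomial parts do not contribute to the Hankel semi-norm, and every model with finite $\mathcal H_\infty$ error reproduces $P$ up to a constant. Hence $P=0$ may be assumed in all proofs. Conversely, an arbitrary polynomial part may be added to every example below.

All our examples are built by choosing the error first and the system afterwards. The next lemma justifies this. Its proof is the classical winding number argument; compare [9].

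**Lemma 1.** *Let $\mathcal E$ be all-pass of index $2r+1$, and put $S=[\mathcal E]_{st}+\mathcal E(\infty)$. Let $X$ be any scalar stable function of degree exactly $r$. Then $G=S+X$ satisfies*
$$\varsigma_r>\varsigma_{r+1}=1>\varsigma_{r+2},$$
*and (F3) yields $G_h=X$.*

*Proof.* The function $Y_0=G-\mathcal E=X+(S-\mathcal E)$ has exactly $r$ poles in the left half-plane, and $\|G-Y_0\|_\infty=1$. Suppose that some $Y$ with at most $r$ such poles had $\|G-Y\|_\infty<1$. By Rouché's theorem, $Y-Y_0=\mathcal E-(G-Y)$ would have $2r+1$ more poles than zeros in that half-plane. It has at most $2r$ poles there, a contradiction.

So $Y_0$ is the unique minimizer in (F4), and $\varsigma_{r+1}=1$. If $\varsigma_r=1$, there would be a second minimizer with at most $r-1$ stable poles. Hence $\varsigma_r>1$, and the index formula gives $\mu=1$. Finally, uniqueness gives $G_h+F=Y_0$. Both $F$ and $S-\mathcal E$ are strictly proper and anti-stable, so $G_h=X$. ∎

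## 3 Worst-Case Loss of the Generalized Hankel-Norm Approximation

### 3.1 The Sharp Constants

Let $e_k(G)$ be the infimum of $\|G-R\|_\infty$ over all c-stable descriptor systems $R$ with at most $k$ finite eigenvalues. With a minimal standard realization $(A_h,B_h,C_h,D_h)$ of $G_h$, define
$$\begin{aligned}
\varepsilon_0&=\|G-\hat G\|_\infty,\\
\varepsilon_1&=\min_{D}\|G-\hat G-D\|_\infty,\\
\varepsilon_2&=\min_{C,D}\|G_{sp}-C(sI-A_h)^{-1}B_h-D\|_\infty.
\end{aligned}$$
Both minimizations are convex. In the single-input single-output (SISO) case, $\varepsilon_2$ is the smallest error obtainable with the poles of the GHNA.

**Theorem 1.** *Let $0\le k\le r$.*

1. *Every c-stable descriptor system with $\varsigma_r>\varsigma_{r+1}>0$, with any numbers of inputs and outputs, satisfies*
$$\varepsilon_0\le(4r+4k+3)e_k,\qquad \varepsilon_1\le(2r+2k+1)e_k,\qquad \varepsilon_2\le(2k+1)e_k. \tag{3}$$
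2. *There is a family of SISO systems with $n=4r+2k+2$ and simple $\varsigma_{r+1}$ along which all three ratios $\varepsilon_i/e_k$ converge to the constants in (3).*

The case $k=r$ gives the constants $8r+3$, $4r+1$, and $2r+1$. The case $k=0$ shows that the GHNA can be almost $4r+3$ times worse than a model with no dynamic states. The third constant does not depend on $r$, so raising $r$ does not improve the worst-case quality of the poles relative to a fixed order $k$.

The first two inequalities follow quickly from Glover's estimates and may be familiar to specialists. The main assertion is that nothing in (3) can be improved.

*Proof of part 1.* Let $R$ be stable with $\deg R\le k$, and put $e=\|G-R\|_\infty$. By (F1), $e\ge\varsigma_{r+1}$, so (F3) gives
$$\|R-G_h-F\|_\infty\le2e. \tag{4}$$
Thus $R-G_h$ has degree at most $r+k$, and both its Hankel semi-norm and the norm of its value at infinity are at most $2e$. Applying (F2) in $G-G_h=(G-R)+(R-G_h)$ gives
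$$\varepsilon_0\le e+2e+4(r+k)e,\qquad \varepsilon_1\le e+2(r+k)e.$$

For the third bound, note that for an anti-stable $Z$ and a stable matrix $A$, the resolvent identity gives
$$[Z(s)(sI-A)^{-1}]_{st}=Z_A(sI-A)^{-1},\qquad Z_A=\frac1{2\pi\mathrm i}\oint Z(z)(zI-A)^{-1}dz. \tag{5}$$
Here the contour surrounds the spectrum of $A$ within the left half-plane.

Let $W>0$ solve $A_hW+WA_h^T+B_hB_h^T=0$, and put
$$\Theta(s)=I-B_h^TW^{-1}(sI-A_h)^{-1}B_h.$$
The Lyapunov equation yields $\Theta^{-1}=\Theta^\sim$ and
$$(sI-A_h)^{-1}B_h\Theta^\sim=(sI+WA_h^TW^{-1})^{-1}B_h.$$
Hence $G_h\Theta^\sim$ is anti-stable.

Let $T=[R\Theta^\sim]_{st}$. The transpose of (5) shows that $\deg T\le k$. Since $T$ differs from $(R-G_h-F)\Theta^\sim$ by an anti-stable function, (4) gives $\|T\|_H\le2e$. By (F2), there is a constant $D_0$ with $\|T-D_0\|_\infty\le2ke$. Now set
$$Y=R-(T-D_0)\Theta=(R\Theta^\sim-T+D_0)\Theta.$$
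The first expression shows that $Y$ is stable and $\|G-Y\|_\infty\le(2k+1)e$. In the second, the left factor is anti-stable, so (5) shows that $Y$ has the form $C(sI-A_h)^{-1}B_h+D$. Taking the infimum over $R$ proves (3). ∎

### 3.2 Construction of Extremal Systems

Sums of first-order lags with widely separated poles are classical examples for the tightness of tail-sum bounds [3]. Here they are combined with Lemma 1. For $0<q<1$, put
$$\phi_j(s)=\frac{2q^j}{s+q^j}.$$

**Definition 1.** The *levels* of $f=d_0+\sum_{j=1}^Nd_j\phi_j$, with real $d_j$, are the numbers $\ell_m=d_0+2\sum_{j=1}^md_j$ for $0\le m\le N$.

**Lemma 2.** *With $\ell=\max_m|\ell_m|$, it holds that $\big|\|f\|_\infty-\ell\big|\le2N\sqrt q\,\ell$.*

*Proof.* We have $|d_j|\le\ell$ for every $j$. For $\omega>0$,
$$|\phi_j(\mathrm i\omega)-2|\le2\omega/q^j,\qquad |\phi_j(\mathrm i\omega)|\le2q^j/\omega.$$
At $\omega=q^{m+1/2}$, the value $f(\mathrm i\omega)$ is therefore within $2N\sqrt q\,\ell$ of $\ell_m$. This proves the lower estimate.

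For general $\omega>0$, choose $m\in\{1,\dots,N\}$ with $q^m$ closest to $\omega$ on the logarithmic scale. Then $f(\mathrm i\omega)$ is within $2N\sqrt q\,\ell$ of $\ell_{m-1}+d_m\phi_m(\mathrm i\omega)$. Since $|\phi_m(\mathrm i\omega)-1|=1$, this number has modulus at most
$$|\ell_{m-1}+d_m|+|d_m|=\max(|\ell_{m-1}|,|\ell_m|).\qquad∎$$

Now let $U\subset\{1,\dots,N\}$ satisfy $N-2|U|=2r+1$. Put $\pi_j=-q^j$ for $j\in U$ and $\pi_j=q^j$ otherwise. Then
$$\mathcal E(s)=\prod_{j=1}^N\frac{s-\pi_j}{s+\pi_j}$$
is all-pass of index $2r+1$. Partial fractions give the function $S$ of Lemma 1 as
$$S=1+\sum_{j\notin U}\alpha_j\phi_j,\qquad \alpha_j=-\prod_{i\ne j}\frac{\pi_j+\pi_i}{\pi_j-\pi_i}\longrightarrow(-1)^j\quad(q\to0). \tag{6}$$
The partial fractions of $\mathcal E$ thus alternate in sign. By making those of one sign anti-stable, the remaining ones can be made to accumulate in $S$.

*Proof of Theorem 1, part 2.* Take
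$$u=2(r+k)+1,\qquad N=2u+2r+1,\qquad U=\{1,3,\dots,2u-1\},$$
and define
$$X=-1-2\sum_{j=k+1}^{k+r}\phi_{4j},\qquad G=S+X,\qquad R=1+2\sum_{j=1}^k\phi_{4j}. \tag{7}$$
For small $q$, the function $G$ is strictly proper of degree $N-u=4r+2k+2$. By Lemma 1, $\varsigma_{r+1}=1$ is simple and $G_h=X$. All limits below are for $q\to0$.

The limiting levels of $G-G_h=S$ rise through $1,3,\dots,2u+1$ and then alternate between $2u-1$ and $2u+1$. Lemma 2 gives
$$\varepsilon_0\to2u+1=4r+4k+3,\qquad \varepsilon_1\to u=2r+2k+1.$$

Next,
$$G-R=S-2-2\sum_{j=1}^{r+k}\phi_{4j}.$$
Its constant term is $-1$, and its other nonzero coefficients tend to $+1,-1,+1,\dots$ in this order. All its limiting levels are $\pm1$, so $\|G-R\|_\infty\to1$. Since $e_k\ge\varsigma_{r+1}=1$, it follows that $e_k\to1$.

Finally, every competitor $Y$ in the definition of $\varepsilon_2$ is a constant plus a combination of $\phi_{4k+4},\dots,\phi_{4k+4r}$. So $G-Y$ and $S$ have the same coefficients for $1\le j\le4k+2$. The difference $\ell_{4k+2}-\ell_0$ for $G-Y$ is therefore independent of $Y$ and tends to $2(2k+1)$. Lemma 2 is uniform in the coefficients, hence $\liminf\varepsilon_2\ge2k+1$. Part 1 gives the reverse inequality. ∎

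### 3.3 Influence of the Order and of a Gap

For small $n$, Glover's estimates are stronger than (3). The next theorem shows that they, too, describe a true loss against the best model. It also shows that a large gap at the truncation index does not prevent linear growth of the first two ratios.

**Theorem 2.** *Consider c-stable descriptor systems with $\varsigma_r>\varsigma_{r+1}>0$.*

1. *For fixed $n$ with $r<n\le4r+1$, the suprema of $\varepsilon_0/e_r$ and $\varepsilon_1/e_r$ are $2(n-r)-1$ and $n-r$, respectively.*
2. *For every $n>r$, the supremum of $\varepsilon_2/e_r$ over the systems with $\deg G_{sp}\le n$ is $\min(n-r,2r+1)$.*
3. *For $r\ge1$ and $\eta>0$, there are SISO systems with $n=4r+2$ and arbitrarily large $\varsigma_r/\varsigma_{r+1}$ such that*
$$\varepsilon_0\ge(4r+3-\eta)e_r,\qquad \varepsilon_1\ge(2r+1-\eta)e_r.$$

*Proof.* Put $d=n-r$. By (F1) and (F3), $F^\sim$ has degree at most $d-1$ and Hankel semi-norm at most $\varsigma_{r+1}\le e_r$. So (F2) gives
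$$\varepsilon_0\le(2d-1)e_r,\qquad \varepsilon_2\le\varepsilon_1\le d\,e_r.$$
Together with (3), this proves the upper bounds in parts 1 and 2.

For the lower bounds, let $d\le3r+1$. Use (6) with $N=2d+2r-1$ and $U=\{2,4,\dots,2d-2\}$. The limiting coefficients of the lags in $S$ form a run of $d$ entries $-1$, followed by $2r$ alternating entries starting with $+1$. By Lemma 2,
$$\|S\|_\infty\to2d-1,\qquad \min_D\|S-D\|_\infty\to d.$$
Put $\rho=\max(0,d-2r-1)\le r$. Let $I$ consist of the first $\rho$ and the last $r-\rho$ indices outside $U$, and set
$$X=-1-\sum_{j\in I}\alpha_j\phi_j.$$
Then $G=S+X$ has degree $d+r=n$, and $G_h=X$ by Lemma 1.

The run that remains in $G$ has length $d-\rho\le2r+1$. Let $R$ have coefficient $-2$ at every second index of this run, starting with the second to last and moving backwards. Then $\deg R\le r$, and the nonzero limiting coefficients of the lags in $G-R$ alternate between $+1$ and $-1$. With a suitable constant term in $R$, all limiting levels are $\pm1$. Hence $e_r\to1$, which proves part 1.

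If $d\le2r+1$, then $\rho=0$ and all indices in $I$ come after the run. Refitting the corresponding coefficients leaves the run unchanged, so $\liminf\varepsilon_2\ge d$. For larger $n$, use the example with $d=2r+1$. This proves part 2.

For part 3, take (7) with $k=0$ and a sufficiently small fixed $q$. Put $Z=\sum_{j=1}^r\phi_{4j}$ and let $L>2$. By Lemma 1, the approximation of $G+LZ$ is $X+LZ$. The error is still $S$, and $\varsigma_{r+1}$ is still $1$. Moreover, $e_r(G+LZ)\le e_0(G)$, while
$$\varsigma_r(G+LZ)\ge L\varsigma_r(Z)-\|G\|_H\to\infty\qquad(L\to\infty).\qquad∎$$

## 4 Lower Bounds for the Approximate GHNA

### 4.1 Optimality of the Error Bound

In [2], the order $n_b$ is chosen such that $\tau\ll\varsigma_{r+1}$. The following lower bounds hold in this regime.

**Theorem 3.** *There are numbers $1\le\kappa_1\le\kappa_2\le\dots\le2$ with $\kappa_r\to2$ such that the following holds for all $1\le r<n_b<n$ and $\eta>0$.*

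1. *There is a stable SISO system of degree $n$ with $\varsigma_r>\varsigma_{r+1}$, $\varsigma_{n_b}>\varsigma_{n_b+1}$, and $0<\tau<\eta\varsigma_{r+1}$, for which*
$$\|G-\hat G_{app}\|_H\ge\varsigma_{r+1}+(2-\eta)\tau.$$
2. *There are two stable SISO systems $G^+,G^-$ of degree $n$ with identical Hankel singular values, subject to the same conditions, and with the same balanced truncation of order $n_b$, such that every stable $X$ of degree at most $r$ satisfies*
$$\max_\pm\|G^\pm-X\|_H\ge\varsigma_{r+1}+(\kappa_r-\eta)\tau.$$

*In both parts, the discarded singular values can be taken proportional to any given $\mu_1>\dots>\mu_{n-n_b}>0$.*

A deterministic method that uses only the balanced truncation and the Hankel singular values returns the same model for $G^+$ and $G^-$. It can therefore at best halve the coefficient in (2), and it cannot achieve any coefficient below $2$ for all $r$. Taking nearly equal $\mu_j$ shows that it also cannot guarantee $\varsigma_{r+1}+C\varsigma_{n_b+1}$ with $C$ independent of $n$.

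### 4.2 Systems with a Common Balanced Truncation

Normalize $\sum\mu_j=1$. The next lemma attaches discarded states of either sign to a given system.

**Lemma 3.** *Let $G_b$ be scalar, stable, and strictly proper, of degree $n_b$ and with denominator $b$. Put $\theta=b^\sim/b$. There are stable functions $K_\beta(s)=K_1(s/\beta)$, $\beta>0$, with $K_1(0)=2$ and the following property. For fixed $\beta$ and all sufficiently small real $t\ne0$, there is a stable $G_t$ of degree $n$ whose balanced truncation of order $n_b$ is $G_b$, whose discarded singular values are $|t|\mu_j$, and for which*
$$\|G_t-G_b-t\theta^2K_\beta\|_\infty=O(t^2). \tag{8}$$

*Proof.* See the Appendix. ∎

It remains to choose $G_b$ so that no model of degree $r$ can absorb both signs of this perturbation. Write $\int f=\frac1{2\pi}\int_{\mathbb R}f(\mathrm i\omega)\,d\omega$, and use the same measure for $\|\cdot\|_1$ and $\|\cdot\|_2$. For real rational $f$, this integral is real.

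**Definition 2.** A pair $(h,\psi)$ is *$r$-admissible* if

- $h=h_1/h_2$, with Hurwitz polynomials satisfying $\deg h_2=\deg h_1+1$;
- $\psi=\chi/(pp^\sim)$, with $\chi$ an even polynomial, $p$ Hurwitz, and $\|\psi\|_\infty\le1$;
- $\deg h_1+\deg p\le r$.

In particular, $\psi$ is real on the imaginary axis. The constants in Theorem 3 are
$$\kappa_r=2\sup\frac{\int\psi h^2}{\int|h|^2},$$
where the supremum is taken over all $r$-admissible pairs.

**Lemma 4.** *The sequence $\kappa_r$ is nondecreasing, $\kappa_1\ge1$, and $\kappa_r\to2$.*

*Proof.* Monotonicity and $\kappa_r\le2$ are immediate. The pair $h=1/(s+1)$, $\psi_0=(1+s^2)/(1-s^2)$ is $1$-admissible. With $\omega=\tan(x/2)$, one has $\psi_0=\cos x$, $\operatorname{Re}h^2=|h|^2\cos x$, and $|h|^2d\omega=dx/2$. The quotient is $1/2$, so $\kappa_1\ge1$.

The limit rests on the classical fact that harmonic conjugation is unbounded on $L^1$. Let $h_\delta=(s^2+\delta s+1)^{-1/2}$ with $\delta>0$. Then $\int|h_\delta|^2\to\infty$ as $\delta\to0$, whereas
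$$\int|\operatorname{Im}h_\delta^2|\le\frac1{4\pi}\int_{\mathbb R}\frac{\delta(1+\omega^2)\,d\omega}{(1-\omega^2)^2+\delta^2\omega^2}=\frac12.$$
Since $\operatorname{Re}h_\delta^2$ has the sign of $\psi_0$, it follows that
$$\frac{\int\operatorname{sign}(\psi_0)h_\delta^2}{\int|h_\delta|^2}\to1.$$

Fix $\delta$. As a function of $z=(s-1)/(s+1)$, the product $(s+1)h_\delta$ is analytic in the unit disk, and continuous and zero-free on its closure. It is thus a uniform limit of real polynomials $Q$ without zeros in the closed disk. The functions $h=Q(z)/(s+1)$ have the form required in Definition 2 and converge to $h_\delta$ in $L^2$.

Likewise, $\operatorname{sign}(\psi_0)$ is an almost everywhere limit of real polynomials in $\psi_0$ that are bounded by one on the axis. These have the required form, with $p$ a power of $s+1$. Each resulting pair is admissible for all large $r$, and dominated convergence finishes the proof. ∎

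**Lemma 5.** *Let $(h,\psi)$ be $r$-admissible and $n_b>r$. There are pairwise coprime Hurwitz polynomials $a,b,c$ of degrees $r$, $n_b$, and $n_b-r-1$, with $a$ monic, such that $\psi aa^\sim$ is a polynomial and $w=ac^\sim/b$ is arbitrarily close to $h$ in $L^2$.*

*Proof.* Let $a$ be a monic Hurwitz multiple of $h_1p$ of degree $r$. Put $c=(s+L)^{n_b-r-1}$ and $b_0=h_2(a/h_1)c$. For large $L$, the polynomials $a$ and $c$ are coprime, and
$$\frac{ac^\sim}{b_0}=h\left(\frac{L-s}{L+s}\right)^{n_b-r-1}\to h\quad\text{in }L^2\qquad(L\to\infty).$$
Fix $L$ and take $b(s)=b_0(s+\epsilon)$. For all small $\epsilon>0$, this polynomial is coprime to $ac$, and $w\to ac^\sim/b_0$ in $L^2$ as $\epsilon\to0$. ∎

### 4.3 Proof of Theorem 3

Write $\langle T,f\rangle=\int Tf^\sim$. If $f$ is stable and $f(s)=O(s^{-2})$ at infinity, Cauchy's theorem gives $\langle F,f\rangle=0$ for every anti-stable $F$. For such $f$ and stable $T$, (F1) implies
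$$|\langle T,f\rangle|\le\|T\|_H\|f\|_1. \tag{9}$$
The Hankel operator of $T$ acts on strictly proper stable functions by $\Gamma_Tx=[Tx^\sim]_{st}$. It is symmetric, since $\langle\Gamma_Tx,y\rangle=\langle T,xy\rangle$. The moduli of its nonzero eigenvalues are the Hankel singular values of $T$.

**The common truncation.** Given an admissible pair, choose $a,b,c$ by Lemma 5 and put
$$v=\frac{a^\sim c}{b},\qquad \mathcal E=\frac v{v^\sim}=\frac{a^\sim b^\sim c}{abc^\sim}.$$
No cancellation occurs, so $\mathcal E$ is all-pass of index $2r+1$. Partial fractions give
$$\mathcal E=G_b-X_0-F.$$
Here $G_b$ and $F$ are strictly proper with exact denominators $b$ and $c^\sim$, and $X_0$ is proper with exact denominator $a$. By Lemma 1, $\varsigma_r(G_b)>\varsigma_{r+1}(G_b)=1$, and $X_0$ is the Hankel-norm approximation of $G_b$.

For small $t>0$, the systems $G_{\pm t}$ of Lemma 3 have $\tau=t$ and satisfy all the stated conditions on the singular values. Their approximate GHNA is $X_0$.

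Note that $\theta v^\sim=w$ and that $|v|=|w|$ on the axis. Also, $K_\beta\to2$ pointwise and boundedly there as $\beta\to\infty$. Parameters are always chosen in the following order: the admissible pair, then $a,b,c$, then $\beta$, and finally $t$.

**Part 1.** Take $h=1/(s+1)$ and $\psi=\delta^2/(\delta^2-s^2)$ with $\delta>0$. This pair is $1$-admissible, $\psi$ is positive on the axis, and Poisson's formula gives
$$\frac{\int\psi h^2}{\int\psi|h|^2}=\frac1{1+\delta}.$$
The function $f=\psi v^2$ is stable, because the factor $a^\sim$ in $v$ cancels the unstable pole of $\psi$. Moreover,
$$\langle G_b-X_0,f\rangle=\langle\mathcal E,f\rangle=\int\psi|v|^2=\|f\|_1.$$
By (8) and (9),
$$\|G_t-X_0\|_H\ge1+t\,\frac{\int K_\beta\psi w^2}{\int\psi|w|^2}+O(t^2).$$
The quotient can be made arbitrarily close to $2/(1+\delta)$. Since $\delta$ may be arbitrarily small, part 1 follows.

**Part 2.** Let $(h,\psi)$ be any $r$-admissible pair, and put
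$$\gamma(t)=\inf_X\max_\pm\|G_{\pm t}-X\|_H,$$
where $X$ ranges over the stable functions of degree at most $r$. It suffices to prove
$$\liminf_{t\downarrow0}\frac{\gamma(t)-1}{t}\ge\frac{\int K_\beta\psi w^2}{\int|w|^2}, \tag{10}$$
since the right-hand side can be made arbitrarily close to $\kappa_r$. Rescaling $b$ changes neither $\mathcal E$ nor this quotient, so assume $\|v\|_2=\|w\|_2=1$.

Choose $X_t$ attaining the infimum up to $t^2$. Comparison with $X_0$ and (8) give
$$\|G_b-X_t\|_H\le1+O(t).$$
Let $a_t$ be a monic Hurwitz polynomial of degree $r$ that is divisible by the denominator of $X_t$. We first show that $a_t\to a$.

Write $\Gamma=\Gamma_{G_b}$. Since $X_0v^\sim$ and $Fv^\sim$ are anti-stable, $\Gamma v=v$. Let $V$ be spanned by $v$ and the eigenvectors belonging to $\varsigma_1,\dots,\varsigma_r$. This space has dimension $r+1$ and lies in the range of $\Gamma$. Its elements therefore have the form $\nu/b$, with a polynomial $\nu$ of degree less than $n_b$.

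Divisibility of $\nu$ by $a_t^\sim$ imposes $r$ linear conditions. So there is a unit vector $v_t=\nu_t/b\in V$ with $a_t^\sim\mid\nu_t$. Then $\Gamma_{X_t}v_t=0$, and
$$1+(\varsigma_r^2-1)\,\|v_t-\langle v_t,v\rangle v\|_2^2\le\|\Gamma v_t\|_2^2\le\|G_b-X_t\|_H^2\le1+O(t). \tag{11}$$
After a choice of signs, $v_t\to v$, and hence $\nu_t\to a^\sim c$. The limit has the full degree $n_b-1$, exactly $r$ zeros in the right half-plane, and none on the axis. For small $t$, the zeros of $\nu_t$ in the right half-plane are thus exactly those of $a_t^\sim$, and they converge to those of $a^\sim$. This proves $a_t\to a$.

Now define
$$f_t=v_t\,\frac{\Gamma v_t}{\|\Gamma v_t\|_2},\qquad \psi_t=m_t\,\frac{\psi aa^\sim}{a_ta_t^\sim},\qquad m_t=\inf_{\omega\in\mathbb R}\left|\frac{a_t(\mathrm i\omega)}{a(\mathrm i\omega)}\right|^2.$$
Then $\|f_t\|_1\le1$ and $f_t\to v^2$ in $L^1$. By (11),
$$\langle G_b-X_t,f_t\rangle=\|\Gamma v_t\|_2\ge1.$$
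On the axis, $-1\le\psi_t\le1$ and $\psi_t\to\psi$ uniformly.

Since $a_t^\sim$ divides $\nu_t$, both functions $f_t^\pm=\frac12(1\pm\psi_t)f_t$ are stable and $O(s^{-2})$. They satisfy
$$\|f_t^+\|_1+\|f_t^-\|_1=\|f_t\|_1\le1.$$
Applying (9) to each of them and then using (8) gives
$$\begin{aligned}
\gamma(t)+t^2&\ge\langle G_t-X_t,f_t^+\rangle+\langle G_{-t}-X_t,f_t^-\rangle\\
&=\langle G_b-X_t,f_t\rangle+t\langle\theta^2K_\beta,\psi_tf_t\rangle+O(t^2)\\
&\ge1+t\int K_\beta\psi w^2+o(t).
\end{aligned}$$
This is (10). Together with Lemma 4, it completes the proof. ∎

## 5 An Example

For $r=k=1$, construction (7) uses $N=13$ and $U=\{1,3,5,7,9\}$. It gives the eighth-order system
$$G=\sum_{j\in\{2,4,6,8,10,11,12,13\}}\alpha_j\phi_j-2\phi_8.$$
Its GHNA is exactly $\hat G=-1-2\phi_8$, and the competing first-order model is $R=1+2\phi_4$. The table lists the limiting levels, which are the plateaus of the frequency responses from high to low frequencies.

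| Index | 0 | 2 | 4 | 6 | 8 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|
| $G$ | 0 | 2 | 4 | 6 | 4 | 6 | 4 | 6 | 4 |
| $G-\hat G$ | 1 | 3 | 5 | 7 | 9 | 11 | 9 | 11 | 9 |
| $G-R$ | −1 | 1 | −1 | 1 | −1 | 1 | −1 | 1 | −1 |

As $q\to0$, the error of $R$ tends to $1$ and that of the GHNA to $11$. A constant shift reduces the latter to $5$. The pole $-q^8$ is too slow to influence the initial rise of $G$ from $0$ to $6$, so refitting the residue still leaves a limiting error of $3$.

## 6 Conclusion

The worst-case $\mathcal H_\infty$ loss of the GHNA against the best model with $r$ dynamic states was shown to be exactly $8r+3$, and exactly $4r+1$ and $2r+1$ after the two convex corrections. The extremal systems have widely separated time scales. They do not contradict the good behavior observed in [2], which the tail-sum bound explains when the singular values decay quickly.

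For the approximate GHNA, the coefficient $2$ in (2) is sharp for every $r\ge1$. As $r\to\infty$, it is also optimal among all deterministic methods based on the balanced truncation and the Hankel singular values. An improvement that is uniform in $r$ therefore requires further information about the original system.

Two finer questions remain open: the exact worst-case ratios for $\varepsilon_0$ and $\varepsilon_1$ when $4r+1<n<6r+2$, and the best coefficient achievable from the truncation for a fixed $r$, which lies in $[\kappa_r,2]$.

## References

[1] V. M. Adamjan, D. Z. Arov, and M. G. Kreĭn. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sb.*, 15(1):31–73, 1971.

[2] P. Benner and S. W. R. Werner. Hankel-norm approximation of large-scale descriptor systems. arXiv preprint, 2016.

[3] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Internat. J. Control*, 39(6):1115–1193, 1984.

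[4] A. Megretski. H-infinity model reduction with guaranteed suboptimality bound. In *Proc. American Control Conference*, 2006.

[5] R. J. Ober. Balanced realizations: canonical form, parametrization, model reduction. *Internat. J. Control*, 46(2):643–670, 1987.

[6] M. R. Opmeer and T. Reis. A lower bound for the balanced truncation error for MIMO systems. *IEEE Trans. Automat. Control*, 60(8):2207–2212, 2015.

[7] V. V. Peller. *Hankel Operators and Their Applications*. Springer, New York, 2003.

[8] S. Reiter, T. Damm, M. Embree, and S. Gugercin. On the balanced truncation error bound and sign parameters from arrowhead realizations. arXiv:2011.07170.

[9] L. N. Trefethen. Rational Chebyshev approximation on the unit disk. *Numer. Math.*, 37:297–320, 1981.

[10] A. Yu and A. Townsend. Leveraging the Hankel norm approximation and block-AAA algorithms in reduced order modeling. arXiv:2304.03813.

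## Appendix

The proof of Lemma 3 uses the sign symmetry of balanced realizations; see [5] and [8, Section 2]. Every minimal stable SISO system has a balanced realization $(A,B,C)$ with diagonal Gramian $\Sigma$ and a diagonal sign matrix $J$ such that $A^T=JAJ$ and $C=B^TJ$. Discarded states of a single sign are also the extremal case in [8].

*Proof of Lemma 3.* Take such a realization of $G_b$ and put $\Lambda=\Sigma J$. Its Lyapunov equations are equivalent to
$$A\Lambda+\Lambda A+BC=0. \tag{12}$$
Define
$$\Delta=\operatorname{diag}(\mu_j),\qquad g=\sqrt\beta\,(1,\dots,1)^T,\qquad M_{ij}=-\frac{\beta}{\mu_i+\mu_j},$$
and $K_\beta(s)=g^T(sI-M)^{-1}g$. The $\mu_j$ are distinct, so the Cauchy matrix $-M$ is positive definite and $K_\beta$ is stable. Clearly $K_\beta(s)=K_1(s/\beta)$. From $M\Delta+\Delta M+gg^T=0$ one obtains
$$K_\beta(0)=-\operatorname{tr}(M^{-1}gg^T)=2\operatorname{tr}\Delta=2.$$

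With $\sigma=\operatorname{sign}t$, put
$$J_t=\operatorname{diag}(J,\sigma I),\qquad \Lambda_t=\operatorname{diag}(\Lambda,t\Delta),\qquad B_t=\begin{bmatrix}B\\ \sqrt{|t|}\,g\end{bmatrix},\qquad C_t=B_t^TJ_t,$$
and denote the diagonal entries of $\Lambda_t$ by $\lambda_i$. Let $A_t$ have leading block $A$, and define all its other entries by
$$(A_t)_{ij}=-\frac{(B_t)_i(C_t)_j}{\lambda_i+\lambda_j}.$$
These denominators are nonzero for small $t\ne0$. The trailing block of $A_t$ is $M$, and its off-diagonal blocks are
$$A_{12}=-\sigma\sqrt{|t|}\,\big(\Lambda^{-1}Bg^T+O(t)\big),\qquad A_{21}=-\sqrt{|t|}\,\big(gC\Lambda^{-1}+O(t)\big).$$
So $A_t\to\operatorname{diag}(A,M)$, and $A_t$ is stable for small $t$.

By construction, $A_t^T=J_tA_tJ_t$ and $A_t\Lambda_t+\Lambda_tA_t+B_tC_t=0$. Multiplying by $J_t$ on either side shows that both Gramians equal
$$\Lambda_tJ_t=\operatorname{diag}(\Sigma,|t|\Delta)>0.$$
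Hence $(A_t,B_t,C_t)$ is minimal and balanced. Its transfer function $G_t$ has the required truncation and singular values.

With $\Phi=(sI-A)^{-1}$, block elimination gives
$$\begin{aligned}
G_t-G_b&=\big(\sigma\sqrt{|t|}\,g^T+C\Phi A_{12}\big)\big(sI-M-A_{21}\Phi A_{12}\big)^{-1}\big(\sqrt{|t|}\,g+A_{21}\Phi B\big)\\
&=t\,(1-C\Phi\Lambda^{-1}B)\,K_\beta\,(1-C\Lambda^{-1}\Phi B)+O(t^2).
\end{aligned}$$
The remainder is uniform on the imaginary axis, where the resolvents of $A$ and $M$ are bounded. By (12),
$$A+\Lambda^{-1}BC=-\Lambda^{-1}A\Lambda,\qquad A+BC\Lambda^{-1}=-\Lambda A\Lambda^{-1}.$$
The matrix determinant lemma now shows that both factors in parentheses equal
$$\frac{\det(sI+A)}{\det(sI-A)}=(-1)^{n_b}\theta.$$
Their product is $\theta^2$, which proves (8). ∎
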